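# Dimension Detection in a Frequency Band Is Exact up to a Polynomial Factor in the Noise, for Every Positive Definite Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive definite signal is observed on $[-2T,2T]$ with error at most $\varepsilon$, measured in the operator norm of convolution. For a band $B$ of width $2W$, let $N$ count the eigenvalues above $\varepsilon$ of one generalized eigenvalue problem built from the data. Every positive definite signal that fits the data within $\varepsilon$ has at least $N$ frequencies in $B$. We prove the converse: some positive definite signal with at most $N$ frequencies in $B$ fits the data within $O((1+WT)^9)\,\varepsilon$. Nothing is assumed about separation, the size of the amplitudes, or the spectrum outside $B$. The factor must grow at least linearly in $WT$. For sampled signals and bands covering at most half of the Nyquist range, we construct the fit with polynomially many exact arithmetic, eigenvalue and root-finding operations. For each individual signal, its error is at most twice the best guarantee possible at a polynomially larger noise level.

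## 1 Dimension Detection from a Finite Observation Time

### 1.1 Introduction

Filter diagonalization extracts the frequencies of a signal in one band and treats the rest of the spectrum as a disturbance [5, 6]. Stroschein [1] gave the method rigorous error bounds, as part of a program to find the optimal relation between dimensionality and precision [1, 4]. The bounds presuppose that the number of frequencies in the band has been detected correctly and that a Gram matrix is well conditioned. What is proven about detection is that the count is never too large.

Noisy data can never exclude an additional weak frequency. The dimension that an observation can determine is therefore the *smallest* number of in-band frequencies that explains it. This number is defined by a nonconvex problem, in which the entire out-of-band spectrum is unknown.

We show that it is an eigenvalue count, up to a polynomial change in the noise level. The difficulty lies in positivity. Discarding small eigenvalues leaves a matrix that no longer comes from a signal, and subtracting a multiple of the identity creates negative amplitudes. Adding a flat background outside the band preserves positivity and does suppress the small eigenvalues. However, the required height can be exponential in $WT$, because some filters have exponentially little energy outside the band.

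Our remedy is to make the signal temporarily more complicated. We insert artificial frequencies, called *decoys*, until the problem is well conditioned. We then invert the enlarged signal exactly, recognize the decoys in the answer, and delete them.

### 1.2 Related Work

The one-sided detection guarantee appears in [1, Chapter 4] and [2, Theorem 1]. The precision theorems in [1, Chapter 5], [2, Theorem 2] and [3, Theorem II.1] assume the correct dimension. Liu and Zhang [10] study the number of frequencies compatible with noisy data under separation and amplitude conditions, without an unknown spectrum outside the region of interest.

For exact data, counting frequencies by the signature of a quadratic form is classical. It underlies Lehmann's optimal eigenvalue intervals [7] and the canonical representations of moment theory [8]. Toeplitz matrices with spectrum confined to an arc are treated in [9]. Our lower bound on the dimension and our Lemma 1 belong to this theory. The new part is the converse in the presence of noise.

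Without a band, the question becomes one of structured low-rank approximation. The Adamyan–Arov–Krein theorem [11] solves it for infinite Hankel operators, and Beylkin and Monzón [12] construct exponential sums from eigenvectors of finite Toeplitz matrices. The guarantees in [13, 14] enlarge the rank by logarithmic factors and contain an additive error proportional to the size of the whole matrix. Here the count is local and is not enlarged, the amplitudes stay positive, and there is no additive error.

We select decoys by the volume pivoting idea of Gu and Eisenstat [15]. Lemma 3 uses a penalized minimization in the manner of Ekeland [16]. The passage from a consistent fit to a precision statement is the standard modulus of continuity argument; see [17].

### 1.3 Result Highlights

A *signal* is a continuous function $C$ on $[-2T,2T]$ with $C(-t)=\overline{C(t)}$. For $f\in L^2[-T,T]$ put
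$$C[f]=\iint \overline{f(s)}\,C(s-t)f(t)\,ds\,dt,\qquad \|C\|=\sup_{\|f\|=1}|C[f]|.$$
Thus $\|C\|$ bounds the Gram matrix of every orthonormal filter system, and $\|C\|\le 2T\sup|C|$.

A *spectrum* is a finite positive measure $\nu$, and its *frequencies* are the points of its support. Its signal $C_\nu(t)=\int e^{i\omega t}d\nu$ satisfies $C_\nu[f]=\int|\hat f|^2d\nu$, where $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. We call $\nu$ *$\varepsilon$-consistent* if $\|C-C_\nu\|\le\varepsilon$.

**Definition 1.** Let $B=(\omega^*-W,\omega^*+W)$.

* The *band dimension* $D_B(\varepsilon)$ is the least number of frequencies in $B$ of an $\varepsilon$-consistent spectrum.
* For $f\in H^1_0[-T,T]$ let $\partial_Bf=(-if'-\omega^*f)/W$, and set
$$A(f)=C[f]-C[\partial_Bf],\qquad \Omega(f)=\|f\|^2+\|\partial_Bf\|^2 .$$
The *detected dimension* $N_B(\varepsilon)$ is the largest dimension of a subspace on which $A-\varepsilon\Omega$ is positive definite.

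The form $A$ is compact relative to $\Omega$. Hence, for $\varepsilon>0$, $N_B(\varepsilon)$ is the finite number of eigenvalues above $\varepsilon$ of the generalized eigenvalue problem $(A,\Omega)$.

**Theorem 1 (Dimension Detection).** *There is an absolute constant $K_0$ with the following property. Let $\varepsilon>0$, and let $C$ be a signal that has an $\varepsilon$-consistent spectrum. Then for every band $B$,*
$$D_B(K\varepsilon)\ \le\ N_B(\varepsilon)\ \le\ D_B(\varepsilon),\qquad K=K_0(1+WT)^9 .$$

The spectrum may be clustered, continuous or unbounded. If no eigenvalue lies in $(\varepsilon,K\varepsilon]$, the theorem gives $D_B(K\varepsilon)=N_B(\varepsilon)$. A drop in the eigenvalues thus certifies the dimension. Some growth of $K$ is necessary.

**Proposition 1.** *Whenever $WT\ge1$, Theorem 1 fails with $K=WT/10$.*

Theorem 1 is derived from a constructive statement about samples. Let $n\ge1$. A *sampled signal* is a sequence $c=(c_j)_{|j|\le n}$ with $c_{-j}=\overline{c_j}$, and $\|c\|$ is the spectral norm of its $(n+1)\times(n+1)$ Toeplitz matrix. Frequencies now lie on the circle, and we identify a measure $\nu$ with its signal $c_j=\int e^{ijx}d\nu$. After a modulation the band is $B=(-w,w)$. The sampled detected dimension $N_c(\varepsilon)$ is defined in Section 2, with a difference quotient in place of $\partial_B$.

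**Theorem 2 (Guarantees of Algorithm 1).** *Let $0<w\le\pi/2$ and $\varepsilon>0$, and let $c$ have an $\varepsilon$-consistent spectrum. Algorithm 1 returns a finitely supported spectrum $\tilde\mu$ with the following properties.*

*(a) $\|c-\tilde\mu\|\le K'\varepsilon$, where $K'=K_1(1+nw)^9$ and $K_1$ is absolute.*

*(b) $\tilde\mu$ has at most $N_c(\varepsilon)$ frequencies in $B$, while every $\varepsilon$-consistent spectrum has at least $N_c(\varepsilon)$.*

*(c) If $\tilde\mu$ has $r$ frequencies in $[a,b]$ and $(a-\frac1n,b+\frac1n)\subset B$, then every $\varepsilon$-consistent spectrum has at least $r-1$ frequencies in $(a-\frac1n,b+\frac1n)$.*

*(d) The algorithm uses a number of arithmetic operations, Hermitian eigendecompositions and polynomial root computations that is polynomial in $n$ alone. These operations are assumed exact.*

Part (c) limits spurious frequencies. An in-band gap of the true spectrum contains at most one output frequency at distance $1/n$ or more from its ends.

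We next turn to precision. Let $\mathcal M_m$ be the set of spectra on the circle with at most $m$ frequencies in $B$. Let $\operatorname{dist}$ be any pseudometric on $\mathcal M_m$, for instance the Hausdorff distance between the sets of in-band frequencies with $\pm w$ adjoined. For $\mu\in\mathcal M_m$ put
$$r_\mu(\eta)=\sup\{\operatorname{dist}(\mu,\nu):\ \nu\in\mathcal M_m,\ \|\nu-\mu\|\le\eta\}.$$

**Corollary 1 (Precision for Each Signal).** *In the setting of Theorem 2, let $\mu\in\mathcal M_m$ and $\|c-\mu\|\le\varepsilon$. Then $\tilde\mu\in\mathcal M_m$ and*
$$\operatorname{dist}(\mu,\tilde\mu)\le r_\mu\big((K'+1)\varepsilon\big).$$
*Conversely, no procedure that receives $m$, the data $c=\mu$ and the noise bound $\eta$ can guarantee an error below $r_\mu(\eta)/2$.*

Algorithm 1 is not told $m$. One-sided bounds need no assumption on the number of frequencies at all. In continuous time, fix $a\in\mathbb R$ and define
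$$E_j(\nu)=\inf\{b>a:\ \nu\text{ has at least }j\text{ frequencies in }(a,b)\},\qquad b_j=\inf\{b>a:\ N_{(a,b)}(\varepsilon)\ge j\}.$$

**Corollary 2 (Variational Bounds under Noise).** *Under the hypotheses of Theorem 1, let $b_j<\infty$. Every $\varepsilon$-consistent spectrum has $E_j\le b_j$. For every $b\in(a,b_j)$, some $K\varepsilon$-consistent spectrum has $E_j\ge b$, where $K=K_0(1+(b_j-a)T)^9$.*

### 1.4 Overview of the Detailed Exposition

Section 2 sets up the sampled problem. Section 3 states the three lemmas and the algorithm, and Section 4 contains the derivations. Section 5 passes to continuous time. Section 6 discusses limitations.

## 2 Preliminaries

### 2.1 Notation

Let $\lambda=dx/2\pi$ on $[-\pi,\pi)$, and let $\lambda_{\rm out}$ be its restriction to the complement of $B$. We write $\mathcal P_n$ for the polynomials in $z=e^{ix}$ of degree at most $n$, regarded as functions of $x$, with the norm of $L^2(\lambda)$.

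For $G=\sum_{|j|\le n}G_je^{ijx}$ put $\langle c,G\rangle=\sum G_jc_j$, so that $\langle\nu,G\rangle=\int G\,d\nu$. The Toeplitz matrix of $c$ represents the form $\langle c,|f|^2\rangle$ on $\mathcal P_n$. We call $c$ *positive* if this form is positive semidefinite. Positive signals are exactly the signals of spectra. By the Carathéodory–Fejér theorem, a positive signal with singular Toeplitz matrix comes from a spectrum with at most $n$ atoms [18].

Set
$$s(x)=\frac{\sin(x/2)}{\sin(w/2)},\qquad \beta=1-s^2,\qquad \varrho=1+s^2,\qquad \kappa=1+nw .$$
Both $\beta$ and $\varrho$ are trigonometric polynomials of degree one, and $\beta>0$ exactly on $B$. On $\mathcal P_{n-1}$ define
$$A_c(f,u)=\langle c,\beta f\bar u\rangle,\qquad A_c(f)=A_c(f,f),\qquad \|f\|_\varrho^2=\int\varrho|f|^2d\lambda .$$
Eigenvalues and eigenvectors of $A_c$ always refer to the inner product of $\|\cdot\|_\varrho$. We let $N_c(\varepsilon)$ be the number of eigenvalues greater than $\varepsilon$.

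### 2.2 Simple Facts

We have $\varrho\ge1$ and $|\beta|\le\varrho$ everywhere, and $\varrho\le2$ on $B$. The triangle inequality through the point $1$ gives
$$|e^{ix}-e^{iy}|^2\le 2w^2\varrho(x)\qquad(y\in B).\tag{1}$$
By the Fejér–Riesz theorem, every $G\ge0$ of degree at most $n$ equals $|f|^2$ for some $f\in\mathcal P_n$. Therefore
$$\max G\le 2n\int G\,d\lambda,\qquad |\langle c,G\rangle|\le\|c\|\int G\,d\lambda .\tag{2}$$
Applying (2) to $|f|^2$ and $s^2|f|^2$ gives $|A_c(f)|\le\|c\|\,\|f\|_\varrho^2$.

**Fact 1.** *Let $\gamma\le0$ outside a set $J$, and let $\nu$ be a spectrum. If $\int\gamma|f|^2d\nu>0$ for all nonzero $f$ in an $r$-dimensional space of functions, then $\nu$ has at least $r$ frequencies in $J$.*

*Proof.* Otherwise some nonzero $f$ in the space vanishes at all of them. ∎

**Fact 2.** *A positive measure whose atoms are $\frac1{4n}$-separated and have weights at most $a/n$ has norm at most $28a$.*

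*Proof.* The large sieve inequality [19] states that $\sum_i|f(x_i)|^2\le(n+1+2\pi/\delta)\|f\|^2$ for $f\in\mathcal P_n$ and $\delta$-separated points $x_i$. Take $\delta=\frac1{4n}$. ∎

**Fact 3.** *If $G\ge0$ has degree at most $n-1$, then $\int|\beta|G\,d\lambda\ge\frac1{48\kappa}\int\varrho G\,d\lambda$.*

*Proof.* For $|x|\le\pi$,
$$\frac{|\beta|}{\varrho}\ge\frac{|1-|s||}{1+|s|}=\frac{\big|\tan\frac{|x|-w}{4}\big|}{\tan\frac{|x|+w}{4}}\ge\frac{\big||x|-w\big|}{3(|x|+w)} .$$
This is at least $1/(24\kappa)$, except within distance $\frac1{4n}$ of $\pm w$. The exceptional set has $\lambda$-measure at most $1/(2\pi n)$. By (2), it carries at most half of $\int\varrho G\,d\lambda$. ∎

## 3 Proof Overview

Without noise, the signature gives the exact count.

**Lemma 1.** *Every positive signal $e$ comes from a spectrum with at most $n+1$ atoms, exactly $N_e(0)$ of which lie in $B$.*

We must therefore push the small positive eigenvalues of $A_c$ below zero while keeping the signal positive. Rescale so that $\varepsilon=\frac12$, and fix
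$$R=10^6\kappa^3,\qquad S=30R^2,\qquad \theta=8\kappa S,\qquad L=10^4\kappa^2\theta .$$
Thus $L=O(\kappa^9)$. The next lemma shows that decoys make the problem well conditioned and can be removed after a perturbation.

**Lemma 2 (Decoys).** *Let $e=e_0+L\lambda_{\rm out}$ with $e_0$ positive. There is a $\frac1{2n}$-separated set $Y\subset B$ such that $e^\sharp=e+\frac Ln\sum_{y\in Y}\delta_y$ satisfies*
$$\langle e^\sharp,\varrho|f|^2\rangle\ge S\|f\|_\varrho^2\qquad(f\in\mathcal P_{n-1}).\tag{3}$$
*Moreover, let $\nu$ be a finitely supported spectrum with $\|\nu-e^\sharp\|\le S$, and let $y\in Y$. Then any atom of $\nu$ nearest to $y$ lies in $B$, is at distance less than $\frac1{8n}$ from $y$, and has weight at most $8L/n$.*

Condition (3) leaves the Toeplitz matrix at most one small eigenvalue. This is enough room to move the eigenvalues of $A$.

**Lemma 3 (Removal of Small Eigenvalues).** *Let $e^\sharp$ be positive and satisfy (3). Let $\mathcal Q$ be the span of the eigenvectors of $A_{e^\sharp}$ with eigenvalue at most $1$. There is a positive signal $e'$ with $\|e'-e^\sharp\|\le6R$ and $A_{e'}(f)\le-2\|f\|_\varrho^2$ for all $f\in\mathcal Q$.*

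**Algorithm 1 (Harmonic Inversion with Decoys).** The input is $c$, $w$ and $\varepsilon$, rescaled to $\varepsilon=\frac12$.

1. Set $e=c+\frac12\lambda+L\lambda_{\rm out}$.
2. Choose $Y$ by the greedy rule of Section 4.2, and form $e^\sharp$ and $\mathcal Q$.
3. Find a positive signal $e^\flat$ with $\|e^\flat-e^\sharp\|\le7R$ and $A_{e^\flat}\le0$ on $\mathcal Q$. This is a semidefinite feasibility problem.
4. Compute the spectrum $\nu$ of $e^\flat$ given by Lemma 1.
5. For each $y\in Y$, delete one atom of $\nu$ nearest to $y$. Return the rest, scaled back, as $\tilde\mu$.

## 4 Derivations

### 4.1 Proof of Lemma 1

Let $t\ge0$ be maximal such that $e-t\delta_w$ is positive. This signal has a singular Toeplitz matrix, so it equals $\sum_j a_j\delta_{x_j}$ with at most $n$ atoms and $a_j>0$. Since $\beta(w)=0$,
$$A_e(f)=\sum_j a_j\beta(x_j)|f(x_j)|^2 .$$
The evaluations $f(x_j)$ are linearly independent on $\mathcal P_{n-1}$. By Sylvester's law of inertia, $N_e(0)$ is the number of $x_j$ in $B$. Adding back $t\delta_w$ creates no atom in $B$. ∎

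### 4.2 Proof of Lemma 2

*The greedy rule.* The form $Q(f)=\langle e,\varrho|f|^2\rangle$ is positive definite on $\mathcal P_{n-1}$. Splitting the integral at the band edges gives
$$\|f\|_\varrho^2\le w\max|f|^2+Q(f)/L .\tag{4}$$
Let $k_x$ represent evaluation at $x$ in the inner product of $Q$. For a finite set $Y$ with linearly independent $k_y$, define:

* $\ell_y$, the element of $\operatorname{span}\{k_{y'}:y'\in Y\}$ with $\ell_y(y')=\delta_{yy'}$;
* $\psi(x)=\max\{|f(x)|^2: f|_Y=0,\ Q(f)\le1\}$, the squared distance from $k_x$ to this span;
* $\Phi(Y)$, the Gram determinant of the $k_y$ multiplied by $(\theta/n)^{|Y|}$.

We seek $Y$ such that, for all $y\in Y$ and all $x$,
$$Q(\ell_y)\le\frac{4\theta}{n},\qquad |\ell_y(x)|\le2,\qquad \psi(x)\le\frac{4n}{\theta}.\tag{5}$$
Start from $Y=\emptyset$, where $\Phi=1$, and apply the following moves.

* If the first inequality fails, delete $y$. The Gram determinant is multiplied by $Q(\ell_y)$.
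* If the second fails, replace $y$ by $x$. The determinant is multiplied by at least $|\ell_y(x)|^2$, because the projection of $k_x$ onto the span has a $k_y$-coefficient of modulus $|\ell_y(x)|$.
* If the third fails, insert $x$. The determinant is multiplied by $\psi(x)$.

Each move multiplies $\Phi$ by more than $4$.

The complement of $B$ contains a half circle. Lagrange interpolation at $n$ equally spaced points of a quarter circle, averaged over shifts, gives $\max|f|^2\le C_1^n\int|f|^2d\lambda_{\rm out}$ with an absolute $C_1\ge1$. Hence $Q(k_x)\le C_1^n/L$. Since $|Y|\le n$, Hadamard's inequality gives $\Phi\le C_1^{n^2}$. So (5) is reached after $O(n^2)$ moves.

*Position of the decoys.* Bernstein's inequality gives $|\ell_y'|\le2n$. Thus $Y$ is $\frac1{2n}$-separated, and
$$|\ell_y(x)|\ge\tfrac12\qquad\text{for }|x-y|\le\tfrac1{4n}.\tag{6}$$
If $y$ were within $\frac1{8n}$ of the complement of $B$, then (6) would give $Q(\ell_y)\ge L/(64\pi n)>4\theta/n$. Hence the $\frac1{8n}$-neighbourhood of every decoy lies in $B$. In particular $|Y|\le4\kappa\le L/\theta$.

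*Conditioning.* Write $f=\sum_y f(y)\ell_y+f_0$. Then $f_0$ vanishes on $Y$, so it is $Q$-orthogonal to the sum and $Q(f_0)\le Q(f)$. By (5),
$$\max|f|^2\le8|Y|\sum_y|f(y)|^2+\frac{8n}{\theta}Q(f)\le\frac{8n}{\theta}\langle e^\sharp,\varrho|f|^2\rangle .$$
Inserting this into (4) gives $\|f\|_\varrho^2\le(8\kappa/\theta)\langle e^\sharp,\varrho|f|^2\rangle$, which is (3).

*Recognition of the decoys.* By (4) and (5), $\|\ell_y\|_\varrho^2\le4\kappa/n$, so $S\|\ell_y\|_\varrho^2\le\theta/(2n)$. We compare $\nu$ with $e^\sharp$ through (2), on two test functions.

On $|\ell_y|^2$, the decoys contribute exactly $L/n$, and $e$ contributes between $0$ and $4\theta/n$. Therefore
$$\frac{L}{2n}\le\int|\ell_y|^2d\nu\le\frac{2L}{n}.\tag{7}$$
On $|e^{ix}-e^{iy}|^2|\ell_y|^2$, which has degree at most $n$, the decoys contribute nothing. With (1),
$$\int|e^{ix}-e^{iy}|^2|\ell_y|^2d\nu\le2w^2\big(Q(\ell_y)+S\|\ell_y\|_\varrho^2\big)\le\frac{9w^2\theta}{n}.$$
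Dividing by the lower bound in (7), we find an atom $x$ with $|e^{ix}-e^{iy}|^2\le18w^2\theta/L$. Then $|x-y|\le 7w/(100\kappa)<\frac1{8n}$. A nearest atom is at least as close, so it lies in $B$. By (6) and (7), its weight is at most $8L/n$. ∎

### 4.3 Proof of Lemma 3

We may assume $\mathcal Q\ne0$. Let $\sigma(e')$ be the maximum of $A_{e'}(f)$ over $f\in\mathcal Q$ with $\|f\|_\varrho=1$. Let $e'$ minimize
$$J(e')=\max\{\sigma(e')+2,\,0\}+\frac{\|e'-e^\sharp\|}{2R}$$
over the closed cone of positive signals. Since $J(e^\sharp)\le3$, we have $\|e'-e^\sharp\|\le6R$ and $\sigma:=\sigma(e')\le1$. By (3),
$$\langle e',\varrho|f|^2\rangle\ge21R^2\|f\|_\varrho^2\qquad(f\in\mathcal P_{n-1}).\tag{8}$$
We suppose that $\sigma>-2$ and find a direction in which $J$ decreases.

Let $\mathcal E\subset\mathcal Q$ be the subspace on which the maximum $\sigma$ is attained. Take $f\in\mathcal E$ and split $u\in\mathcal P_{n-1}$ as $u_1+u_2$, with $u_1\in\mathcal Q$ and $u_2\perp\mathcal Q$. Then $A_{e'}(f,u_1)=\sigma\int\varrho f\bar u_1\,d\lambda$ and $A_{e^\sharp}(f,u_2)=0$. Consequently
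$$|A_{e'}(f,u)|\le(2+6R)\|f\|_\varrho\|u\|_\varrho\le7R\,\|f\|_\varrho\|u\|_\varrho .\tag{9}$$

If the Toeplitz matrix of $e'$ is nonsingular, put $g=0$. Otherwise $e'$ comes from a spectrum with at most $n$ atoms, and by (8) with exactly $n$. The kernel is then spanned by the polynomial $g$ of degree $n$ that vanishes at these atoms, normalized by $\|g\|=1$.

**Claim.** *Let $t\ge0$, and let $G=\sum_i|f_i|^2$ be a finite sum with $f_i\in\mathcal E$ and $\int\varrho G\,d\lambda=1$. Then*
$$\int\big|\beta G-t|g|^2\big|\,d\lambda\ge1/R .$$

*Proof of the Claim.* Suppose the integral is less than $1/R$, and note that $1/R\le1/(192\kappa)$. Fact 3 gives $g\neq0$ and $t\ge1/(64\kappa)$. Outside $B$ we have $\beta G\le0$, so $t\int|g|^2d\lambda_{\rm out}\le1/R\le t/3$. Thus
$$\int_B|g|^2d\lambda\ge\tfrac23 .\tag{10}$$

For $f\in\mathcal E$, let $q\in\mathcal P_{n-1}$ interpolate $\beta f/\varrho$ at the $n$ atoms of $e'$. Then $\langle e',\varrho|q|^2\rangle=A_{e'}(f,q)$, so (8) and (9) give $\|q\|_\varrho\le\|f\|_\varrho/(3R)$.

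The polynomial $z(\beta f-\varrho q)$ has degree at most $n+1$ and vanishes at the atoms. It therefore equals $gp$ with $p\in\mathcal P_1$, and
$$\int\frac{\big||gp|^2-\beta^2|f|^2\big|}{\varrho}\,d\lambda\le2\|f\|_\varrho\|q\|_\varrho+\|q\|_\varrho^2\le\frac{\|f\|_\varrho^2}{R}.$$
Sum this over the $f_i$, and put $U=\sum_i|p_i|^2-t\beta$. This is a real trigonometric polynomial of degree at most one. Using $|\beta|\le\varrho$ and our supposition, we obtain $\int|g|^2|U|\varrho^{-1}d\lambda\le2/R$. Hence $\int_B|g|^2|U|\,d\lambda\le4/R$.

By Markov's inequality and (10), the set $X=\{x\in B:|U(x)|\le12/R\}$ satisfies $\int_X|g|^2d\lambda\ge\frac13$. Since $|g|^2\le2n$, its length exceeds $1/n$. So $X$ contains three points whose mutual distances lie between $\frac1{3n}$ and $\pi$. Trigonometric interpolation at these points gives
$$|U(\pi)|\le3\,(3\pi n)^2\cdot\frac{12}{R}\le\frac{3200\,n^2}{R}.$$
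On the other hand,
$$U(\pi)\ge-t\beta(\pi)=t\cot^2\frac w2\ge\frac1{64\kappa w^2}.$$
Together these give $R\le204800\,\kappa(nw)^2<10^6\kappa^3$, a contradiction. ∎

The functions $\beta G-t|g|^2$ of the Claim form a convex set that misses the open ball of radius $1/R$ in $L^1(\lambda)$. The Hahn–Banach theorem gives a real function $h$ with $|h|\le1$ whose integral against each of them is at most $-1/R$. Letting $t\to\infty$, and then setting $t=0$, we find
$$\int h|g|^2d\lambda\ge0,\qquad \int h\beta|f|^2d\lambda\le-\frac{\|f\|_\varrho^2}{R}\quad(f\in\mathcal E).$$
Consider the signal $v=(h+\frac1{8R})\lambda$. It has $\|v\|\le\frac98$, and $A_v(f)\le-\frac7{8R}\|f\|_\varrho^2$ on $\mathcal E$. Its Toeplitz form is strictly positive on $g$ when $g\neq0$, so $e'+\tau v$ is positive for small $\tau>0$. First-order perturbation of the largest eigenvalue on $\mathcal Q$ gives
$$J(e'+\tau v)\le J(e')-\frac{7\tau}{8R}+\frac{9\tau}{16R}+o(\tau).$$
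This contradicts minimality. Hence $\sigma\le-2$. ∎

### 4.4 Proof of Theorem 2

Since an $\varepsilon$-consistent spectrum exists, $c+\frac12\lambda$ is positive, and Lemmas 2 and 3 apply. With $e'$ from Lemma 3, every signal within distance $1$ of $e'+\lambda$ is feasible in step 3. As $7R\le S$, Lemma 2 shows that step 5 deletes $|Y|$ distinct atoms in $B$. They are $\frac1{4n}$-separated and have weights at most $8L/n$.

**(a)** By Fact 2,
$$\|c-\tilde\mu\|\le\tfrac12+L+28L+7R+224L=O(\kappa^9).$$

**(b)** Adding $\frac12\lambda$ raises the eigenvalues of $A_c$ by at most $\frac12$. Adding $L\lambda_{\rm out}$ does not raise them, and the decoys are a perturbation of rank at most $|Y|$. Therefore
$$N_{e^\flat}(0)\le\operatorname{codim}\mathcal Q=N_{e^\sharp}(1)\le N_c(\tfrac12)+|Y| .$$
By Lemma 1, at most $N_c(\frac12)$ atoms remain in $B$ after step 5.

Conversely, if $\mu$ is $\varepsilon$-consistent, then $A_\mu(f)\ge A_c(f)-\varepsilon\|f\|_\varrho^2$. So $A_\mu$ is positive definite on a space of dimension $N_c(\varepsilon)$, and Fact 1 applies.

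**(c)** The open $\frac1{4n}$-neighbourhoods of the decoys are disjoint, so they cannot cover a closed interval of length $\frac1{2n}$. Choose uncovered points $a'\in[a-\frac1{2n},a]$ and $b'\in[b,b+\frac1{2n}]$. Put
$$I=[a',b'],\qquad I'=(a'-\tfrac1{4n},\,b'+\tfrac1{4n})=(x_0-l,\,x_0+l).$$
These intervals contain the same decoys, say $d$ of them, and the corresponding deleted atoms lie in $I$. Hence $\nu$ has at least $r+d$ atoms in $I$. Since $\nu$ has at most $n+1$ atoms, the $f\in\mathcal P_{n-1}$ that vanish at its atoms outside $I$ form a space of dimension at least $r+d-1$. For these $f$, inequality (3) and $\varrho\le2$ on $B$ give
$$\int|f|^2d\nu\ge\tfrac12(S-7R)\|f\|_\varrho^2\ge10R^2\|f\|_\varrho^2 .$$

Let $\gamma(x)=\sin^2\frac l2-\sin^2\frac{x-x_0}2$. This function is positive exactly on $I'$, and at least $(4\pi n)^{-2}$ on $I$. By (1), each of its two terms is at most $w^2\varrho/2$.

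For an $\varepsilon$-consistent $\mu$, put $\mu^\sharp=\mu+L\lambda_{\rm out}+\frac Ln\sum_y\delta_y$. Then $\|\mu^\sharp-\nu\|\le8R$, and (2) gives, for nonzero $f$ as above,
$$\int\gamma|f|^2d\mu^\sharp\ge\Big(\frac{10R^2}{16\pi^2n^2}-8Rw^2\Big)\|f\|_\varrho^2>0 .$$
By Fact 1, $\mu^\sharp$ has at least $r+d-1$ frequencies in $I'\subset B$. At least $r-1$ of them belong to $\mu$.

**(d)** Step 2 takes $O(n^2)$ moves. Each requires linear solves and the maximization of trigonometric polynomials, done by finding the roots of their derivatives.

The feasible set in step 3 is convex, contains a ball of radius $1$, and lies in a ball of radius $7R=O(n^3)$. A violated constraint yields a separating hyperplane through an eigenvector. Since $\max|c_j|\le\|c\|\le\sum|c_j|$, the ellipsoid method [20] finds a feasible point in polynomially many iterations.

In step 4, the number $t$ of Lemma 1 is found by a linear solve. The remaining atoms and weights follow from Pisarenko's method [21]. ∎

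### 4.5 Proof of Corollary 1

By Theorem 2(b), $\tilde\mu$ has at most $N_c(\varepsilon)\le m$ frequencies in $B$. By (a), $\|\tilde\mu-\mu\|\le(K'+1)\varepsilon$. This gives the upper bound.

For the converse, take $\nu\in\mathcal M_m$ with $\|\nu-\mu\|\le\eta$. Both spectra could have produced the data $c=\mu$, and any output is at distance at least $\operatorname{dist}(\mu,\nu)/2$ from one of them. ∎

## 5 From Samples to Continuous Time

The factor in Theorem 2 depends only on $nw$. It therefore stays bounded as the sampling step tends to zero.

### 5.1 Proof of Theorem 1

By modulation we may take $\omega^*=0$. Let $\mu$ be $\varepsilon$-consistent and put $k=N_B(\varepsilon)$. The form
$$A_\mu(f)=\int\Big(1-\frac{\omega^2}{W^2}\Big)|\hat f|^2d\mu$$
differs from $A(f)$ by at most $\varepsilon\Omega(f)$. Fact 1 therefore gives $k\le D_B(\varepsilon)$. Also, $A_\mu-2\varepsilon\Omega$ is not positive definite on any subspace of dimension $k+1$.

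*Sampling.* Put $\delta=2T/(n+1)$ and $w=W\delta$. Then $\kappa\le1+2WT$, and $w\le\pi/2$ for large $n$. Let $\mu_n$ be the image of $\delta\mu$ under $\omega\mapsto x=\delta\omega \bmod 2\pi$. For $p\in\mathcal P_{n-1}$ define $f$ by
$$\hat f(\omega)=\sqrt\delta\,e^{-i(n-1)\delta\omega/2}\,p(\delta\omega)\,\chi(\delta\omega),\qquad \chi(x)=\frac{\sin^2(x/2)}{(x/2)^2}.$$
Then $f$ is a piecewise linear function in $H^1_0[-T,T]$, and $p\mapsto f$ is injective. We have
$$0\le\chi\le1,\qquad \sum_j\chi(x+2\pi j)=1,\qquad \frac{\omega^2}{W^2}\chi(\delta\omega)\le s(\delta\omega)^2 .$$
These relations give $\Omega(f)\le\|p\|_\varrho^2$. Together with $\delta\max|p|^2\le2T\|p\|_\varrho^2$, they also give
$$A_\mu(f)\ge A_{\mu_n}(p)-2T\|p\|_\varrho^2\int\big(1-\chi(\delta\omega)^2\big)\,d\mu .$$
The last integral tends to zero, so $N_{\mu_n}(3\varepsilon)\le k$ for large $n$. Theorem 2, applied to the data $\mu_n$, gives spectra $\nu_n$ with at most $k$ atoms in $(-w,w)$ and
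$$\|\nu_n-\mu_n\|\le\eta:=3K_1(1+2WT)^9\varepsilon .$$

*Passage to the limit.* Let $\tilde\nu_n$ be the periodic measure on $\mathbb R$ that puts the mass $\nu_n(\{x\})/\delta$ at each point $(x+2\pi j)/\delta$. For $f\in C_c^\infty(-T,T)$ set
$$\Pi(x)=\delta^{-1}\sum_j\big|\hat f\big((x+2\pi j)/\delta\big)\big|^2 .$$
The Fourier coefficients of $\Pi$ are the autocorrelations of $f$ at multiples of $\delta$. Thus $\Pi\ge0$ has degree at most $n$ and mean $\|f\|^2$. By (2),
$$\Big|\int|\hat f|^2d\tilde\nu_n-\int\Pi\,d\mu_n\Big|\le\eta\|f\|^2 .\tag{11}$$
The second integral is at most $4T\mu(\mathbb R)\|f\|^2$. By dominated convergence it tends to $\int|\hat f|^2d\mu$.

Fix a bump function $f_0\in C_c^\infty(-T,T)$ with $\|f_0\|=1$ and $|\hat f_0|^2\ge c_0T$ on $[-1/T,1/T]$, where $c_0>0$ is absolute. Applying (11) to the modulations of $f_0$ bounds $\tilde\nu_n(I)$ uniformly over $n$ and over intervals $I$ of length $2/T$. A subsequence therefore converges vaguely to a positive measure $\nu$, and integrals of Schwartz functions converge. Hence
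$$\Big|\int|\hat f|^2d\nu-\int|\hat f|^2d\mu\Big|\le\eta\|f\|^2 .\tag{12}$$
The measure $\nu$ has at most $k$ frequencies in the open band $B$. Otherwise $\tilde\nu_n$ would eventually charge $k+1$ disjoint open subsets of $B$.

*Finite mass.* Apply (12) to the modulations of $f_0$. Since $\mu$ is finite, $\nu(I)\le2\eta/(c_0T)$ for all sufficiently distant intervals $I$ of length $2/T$. We also have
$$\max_I|\hat f|^2\le\frac T2\int_I|\hat f|^2+2\int_I|\hat f\,\hat f'|,\qquad \|\hat f'\|_{L^2}\le T\|\hat f\|_{L^2}.$$
Summing over such intervals shows that the part of $\nu$ outside a large compact interval contributes at most $10\pi\eta\|f\|^2/c_0$. Remove this part. What remains is a spectrum with at most $k$ frequencies in $B$. By density of $C_c^\infty$, it is consistent at the level $\varepsilon+(1+10\pi/c_0)\eta\le K_0(1+WT)^9\varepsilon$. ∎

### 5.2 Proof of Corollary 2

If $N_{(a,b)}(\varepsilon)\ge j$, every $\varepsilon$-consistent spectrum has at least $j$ frequencies in $(a,b)$, so $E_j\le b$. If $b<b_j$, then $N_{(a,b)}(\varepsilon)<j$. Theorem 1 then gives a $K\varepsilon$-consistent spectrum with fewer than $j$ frequencies in $(a,b)$, and for it $E_j\ge b$. ∎

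### 5.3 Proof of Proposition 1

Take $B=(-W,W)$, $\omega_0=W-1/T$ and $C(t)=e^{i\omega_0t}$. Then
$$A(f)=\Big(1-\frac{\omega_0^2}{W^2}\Big)|\hat f(\omega_0)|^2\le\frac4W\|f\|^2,$$
so $N_B(\varepsilon)=0$ for $\varepsilon=4/W$.

Let $\nu$ be $\eta$-consistent with no frequency in $B$. Then $|\omega-\omega_0|\ge1/T$ on its support. Put $f=e^{i\omega_0t}\cos\frac{\pi t}{2T}$ and $u=-if'-\omega_0f$. We have $\|f\|^2=T$, $C[f]=16T^2/\pi^2$, $\|u\|^2=\pi^2/(4T)$ and $C[u]=0$. Therefore
$$\frac{16T^2}{\pi^2}-\eta T\le\int|\hat f|^2d\nu\le T^2\int|\hat u|^2d\nu\le\frac{\pi^2}{4}\eta T .$$
This forces $\eta>0.4\,T=\varepsilon\,WT/10$. ∎

## 6 Conclusion and Outlook

For positive definite signals, one eigenvalue count bounds the in-band dimension from both sides, at noise levels that differ by a polynomial in $WT$. Conditioning and separation affect how well the data determine the frequencies, through the function $r_\mu$. They are not needed to find a fit of that dimension.

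Several limitations remain.

* The best exponent of $WT$ in Theorem 1 lies between $1$ and $9$, and we have not determined it. Our constants are far too large for direct numerical use.
* Theorem 2 counts exact operations and includes no rounding analysis.
* Corollaries 1 and 2 compare errors at two different noise levels. Since $r_\mu$ can jump, they do not bound the ratio of errors at one level.
* Positivity is used throughout. Damped signals and matrices of cross-correlations are not covered.
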